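# Measuring a trivial critical point: Hyperscaling along a sequence of scales in the long-range Ising model, and non-Gaussian replicas in Dyson's model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the pair energies of an Ising ferromagnet are measured with Gaussian errors at strength $\Gamma=J/2$, every replica overlap is itself an Ising field. For critical couplings $|x|^{-d-\alpha}$, Wiese, Das and Nahum predicted that these overlaps interact for $d<3\alpha$, although each one is free for $d>2\alpha$. We prove three results in this direction. On $\mathbb Z^d$, for $\alpha<2$ and $2\alpha<d<3\alpha$, the normalized cubic overlap vertex exceeds every negative power of the scale along a sequence of scales. Its exponent, if it exists, therefore has the hyperscaling value. In Dyson's hierarchical model with $\alpha<d<3\alpha$, the vertex is bounded away from zero at every scale. Neither result needs a small parameter. Finally, as the branching number of Dyson's model tends to infinity, the threshold $d=3\alpha$ becomes sharp, and sufficiently spread-out models obey the predicted law $\epsilon^{1/4}$, with $\epsilon=3\alpha-d$. The main tool is a sum rule that combines the enlarged replica symmetry with the Lebowitz inequality.

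## I. Introduction

Can measurement turn a free theory into an interacting one? Take an Ising ferromagnet with weight $\exp\sum J_{xy}S_xS_y$, and let an observer read each product $S_xS_y$ with an independent Gaussian error of variance $1/(2\Gamma_{xy})$. Given the outcomes $M$, the observer's knowledge of relative orientations is the random matrix $\langle S_xS_y\rangle_M$.

Wiese, Das and Nahum [1], and independently Patil *et al.* [2], found that the replica symmetry of this problem is enlarged when $\Gamma=J/2$. At the critical temperature they identify this *symmetric point* with the transition to strong measurement. We work at $\Gamma=J/2$ throughout.

The symmetry gives each replica overlap the Ising law, but it does not determine their joint law. According to Ref. [1], the joint law is governed by a cubic field theory. Its upper critical dimension is $6$ rather than $4$, or $3\alpha$ rather than $2\alpha$ for couplings $|x|^{-d-\alpha}$. Between the two critical dimensions the Ising model is trivial [3,4], and yet the overlaps should interact. The evidence in that range is a two-loop expansion, with a fixed-point coupling of order $\epsilon^{1/4}$.

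To test this, let $C_B$ be the matrix $\langle S_xS_y\rangle_M$ restricted to a set $B$, and define the *cubic vertex*

$$\lambda(B)=\frac{\mathbb E\operatorname{tr}C_B^3}{(\mathbb E\operatorname{tr}C_B^2)^{3/2}}.\tag{1}$$

This is the three-point function $\mathbb E\langle\Phi^{12}\Phi^{23}\Phi^{31}\rangle$ of the overlaps on $B$, normalized to unit variance. It vanishes in any Gaussian limit. It also controls the largest eigenvalue $\|C_B\|$, since Eq. (3) below and Cauchy–Schwarz give

$$0<\lambda(B)\le\sqrt3,\qquad \tfrac13\lambda(B)^2\le\frac{\mathbb E\|C_B\|^2}{\mathbb E\operatorname{tr}C_B^2}\le1.\tag{2}$$

### A. Overview of this work

Our first result concerns the long-range model of Ref. [1].

**Theorem 1.** *Let $0<\alpha<2$ and $2\alpha<d<3\alpha$. On the torus of side $N$ take $J_{xy}=\beta_c|x-y|^{-d-\alpha}$, with the shortest Euclidean distance and the critical value $\beta_c$ of $\mathbb Z^d$. There is $k=k(d,\alpha)$ with the following property. For every $\theta>0$, every $L\ge L_0(\theta)$ and every $N\ge N_0(L,\theta)$, some cube $B$ of side $\ell\in[L,L^k]$ has $\lambda(B)\ge\ell^{-\theta}$.*

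The hypotheses can be met in each dimension $1\le d\le5$. As $N\to\infty$ we have $\mathbb E\operatorname{tr}C_B^2\asymp\ell^{d+\alpha}$ by Lemma 3. Hence every subsequential thermodynamic limit satisfies

$$\limsup_{\ell\to\infty}\frac{\ln\mathbb E\operatorname{tr}C_B^3}{\ln\ell}=\frac32(d+\alpha),\qquad\limsup_{\ell\to\infty}\frac{\ln\mathbb E\|C_B\|^2}{\ln\ell}=d+\alpha .$$

In Dyson's hierarchical model [5] we can control every scale. A level-$0$ block consists of $m$ sites, and a level-$n$ block consists of $b$ blocks of level $n-1$. In the level-$n$ system, for each $1\le j\le n$, every pair in a common level-$j$ block receives the coupling $t_j=\beta b^{-j(1+a)}/m$. Here $a$ plays the role of $\alpha/d$. We set $\beta$ equal to $\beta_c$, the supremum of the values with bounded susceptibility, and write $\lambda_n$ for the vertex of the whole level-$n$ system.

**Theorem 2.** *For all $b\ge2$, $m\ge1$ and $1/3<a<1$, we have $\inf_n\lambda_n>0$. For $1/3<a<1/2$, every subsequential limit of the overlap array has standard Gaussian entries but is not jointly Gaussian.*

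**Theorem 3.** *Fix $m$, let $b\to\infty$, and put $\mu=b^{(3a-1)/2}$.*

*(i) For fixed $0<a<1/3$, $\lambda_n\to0$ uniformly in $n\ge1$.*

*(ii) For fixed $1/3<a<1/2$, $\lambda_n\to2\sqrt{2/\pi}$ uniformly in $n\ge1$.*

*(iii) There are $m_0$ and $\mu_0>1$ such that, if $m\ge m_0$ and $\mu\in(1,\mu_0)$ is held fixed, then $\liminf_n\lambda_n$ and $\limsup_n\lambda_n$ both equal*

$$\Big(\frac{\mu-1}2\Big)^{1/4}+O\big((\mu-1)^{1/2}\big)+o(1).$$

Since $\ln\mu$ is proportional to $\epsilon$, part (iii) is the hierarchical form of the $\epsilon^{1/4}$ law.

The closest rigorous work concerns percolation. Hutchcroft [6] proved hyperscaling below $d=3\alpha$ for hierarchical percolation, and for long-range percolation with $\alpha<1$ or under a correlation-length condition. We borrow his strategy: add the couplings in order of length, and show that a mean-field flow would make clusters grow impossibly fast. Van Engelenburg, Garban, Panis and Severo [7] showed that the FK representation of the short-range Ising model has upper critical dimension six.

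Those arguments use clusters and positive association. After Gaussian measurement the posterior is frustrated, and neither is available. We use eigenvalues of $C_B$ in place of cluster sizes, and replace the percolation inequalities by a sum rule and a convexity inequality (Sec. II). Sections III, IV and V prove the three theorems. Estimates on the unmeasured model are in the Appendix.

## II. Measuring a ferromagnet at the symmetric point

### A. Setup

Let $V$ be finite, with couplings $J_e\ge0$ on pairs $e=\{x,y\}$, and write $\sigma_e=\sigma_x\sigma_y$. Under $\gamma$, let the $K_e$ be independent centered Gaussians of variance $J_e$. Put

$$Z(K)=2^{-|V|}\sum_\sigma e^{\sum_e(K_e\sigma_e-J_e/2)},\qquad \mathbb P_J(dK)=\frac{Z(K)^2\,\gamma(dK)}{\mathcal Z(J)} .$$

The normalization $\mathcal Z(J)=2^{-|V|}\sum_Se^{\sum J_eS_e}$ is the Ising partition function. Given $K$, the replicas $\sigma^0,\sigma^1,\dots$ are independent samples from the Gibbs measure $\langle\cdot\rangle$ with couplings $K$.

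This is the symmetric form of the measurement problem [1,2]. Indeed, Gaussian integration shows that $S=\sigma^0\sigma^1$ has the Ising law. Given $\sigma^0,\sigma^1$, the variables $M_e=\sigma^0_eK_e/J_e-1$ are independent Gaussians with mean $S_e$ and variance $1/J_e$. Bayes' rule gives $\langle S_xS_y\rangle_M=\sigma^0_x\sigma^0_y\langle\sigma_x\sigma_y\rangle$. The signs do not affect eigenvalues, so from now on $C_{xy}=\langle\sigma_x\sigma_y\rangle$.

Let $G=\mathbb EC_{xy}^2$ denote the Ising two-point function. For $B\subset V$ put

$$R_B^{ij}=\sum_{x\in B}\sigma_x^i\sigma_x^j,\qquad Q_B=\operatorname{tr}C_B^2=\langle(R_B^{12})^2\rangle,\qquad\Phi^{ij}=R^{ij}_B/\sqrt{\mathbb EQ_B}.$$

Each $R_B^{ij}$ with $i\ne j$ is distributed as an Ising magnetization, which we denote by $R_B$.

We use Griffiths' inequalities and three further facts about ferromagnets. The first is Newman's bound [8], which gives

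$$\mathbb EQ_B^p\le\mathbb ER_B^{2p}\le(2p-1)!!\,(\mathbb EQ_B)^p.\tag{3}$$

The second is the pair of bounds of Lebowitz [9] and Aizenman [3] on the Ising fourth cumulant,

$$0\le-U_4(x_1,\dots,x_4)\le2\sum_z\prod_iG(x_i,z).\tag{4}$$

The third is a Simon-type inequality, derived in the Appendix. For $J'\le J$,

$$G_J(x,y)\le G_{J'}(x,y)+\sum_{u,v}G_{J'}(x,u)\,(J-J')_{uv}\,G_J(v,y).\tag{5}$$

### B. A sum rule

Let $\kappa_{xyuv}$ be the fourth cumulant of $\langle\cdot\rangle$. Write $\kappa(X,Y)=\sum\kappa_{xyuv}X_{xy}Y_{uv}$, and let $\|\cdot\|_2$ be the Euclidean norm of a matrix or tensor.

**Lemma 1.** *Restrict all indices to $B$, and let $q=\sigma^TC\sigma$. Then*

$$3\operatorname{Var}Q+6\,\mathbb E\langle(q-Q)^2\rangle+\mathbb E\|\kappa\|_2^2\le6\,\mathbb E\operatorname{tr}C^4.$$

*Proof.* The moment $\langle R^4\rangle$ is the squared norm of the tensor

$$\langle\sigma_x\sigma_y\sigma_u\sigma_v\rangle=C_{xy}C_{uv}+C_{xu}C_{yv}+C_{xv}C_{yu}+\kappa_{xyuv}.$$

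So $\langle R^4\rangle=3Q^2+6\operatorname{tr}C^4+6\kappa(C,C)+\|\kappa\|_2^2$. The same decomposition gives $\langle(q-Q)^2\rangle=2\operatorname{tr}C^4+\kappa(C,C)$. Eliminating $\kappa(C,C)$,

$$\langle R^4\rangle=3Q^2-6\operatorname{tr}C^4+6\langle(q-Q)^2\rangle+\|\kappa\|_2^2.$$

Now average over $K$ and use $\mathbb ER^4\le3(\mathbb EQ)^2$. ∎

Thus, if $C$ has no macroscopic eigenvalue, then $Q$ is self-averaging and the posterior nearly obeys Wick's rule. We also note that $\|\kappa\|_2\le\langle R^4\rangle^{1/2}+3Q$, so (3) bounds all moments of $\|\kappa\|_2$.

### C. Adding couplings

If $J=J'+\Delta$ with $\Delta\ge0$, we write $K=K'+K''$, with the two parts independent under $\gamma$. Convexity of $\ln\mathcal Z$ gives

$$\ln\frac{\mathcal Z(J)}{\mathcal Z(J')}\le\sum_e\Delta_eG_J(e).\tag{6}$$

**Lemma 2.** *For $p\ge2$, the quantity $\mathcal Z(J)\,\mathbb E_J\operatorname{tr}C_B^p$ is nondecreasing in $J$.*

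*Proof.* It equals $\int\operatorname{tr}(\mathsf N^p)Z^{2-p}\,d\gamma$, where $\mathsf N=ZC_B$. Averaging $(\mathsf N,Z)$ over $K''$ gives the corresponding pair for $J'$. In terms of the Schatten norm, the integrand is the square of $Z\,\|\mathsf N/Z\|_p^{p/2}$, which is jointly convex in $(\mathsf N,Z)$. Apply Jensen's inequality. ∎

Next let $\partial_tJ=\Delta$, and let $F$ be a smooth function of $C$. Put $\Sigma^e=\partial C/\partial K_e$. Then $\partial^2C/\partial K_e^2=-2C_e\Sigma^e$, and

$$\Sigma^{uv}_{xy}=C_{xu}C_{yv}+C_{xv}C_{yu}+\kappa_{xyuv}.\tag{7}$$

The heat equation for $\gamma$ gives

$$\frac{d\,\mathbb EF}{dt}=\frac12\sum_{u,v}\Delta_{uv}\Big\{\mathbb E\big[\tfrac12F''(\Sigma^{uv},\Sigma^{uv})+C_{uv}F'(\Sigma^{uv})\big]+\operatorname{Cov}(F,C_{uv}^2)\Big\}.\tag{8}$$

The terms with $u=v$ vanish, so $\Delta_{uu}$ may be given any value.

## III. Power-law interactions on $\mathbb Z^d$

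### A. The cut-off model

For $x\ne0$ let

$$U^\rho_x=\beta_c(\rho^2+|x|^2)^{-(d+\alpha)/2},\qquad j^\rho=-\rho\,\partial_\rho U^\rho .$$

Write $|j^\rho|=\sum_xj^\rho_x$. On $\mathbb Z^d$, let $G_\rho$ and $\chi_\rho$ be the two-point function and the susceptibility for the couplings $J-U^\rho$.

**Lemma 3.** *As $\rho\to\infty$, we have $\chi_\rho\asymp\rho^\alpha$ and $|j^\rho|\chi_\rho\ge\alpha-o(1)$. The probability distributions $G_\rho/\chi_\rho$ and $j^\rho/|j^\rho|$ have second moments $O(\rho^2)$. For every $x$ and every cube $B$ of side $\ell$, $\sum_{y\in B}G(x,y)\lesssim\ell^\alpha$. Torus correlations converge to those of $\mathbb Z^d$, and this remains true after lowering finitely many couplings.*

Suppose Theorem 1 fails for some $\theta\le1$. Then there are arbitrarily large $L$, and for each of them arbitrarily large $N$, such that $\lambda(B)<\ell^{-\theta}$ for all cubes of side $\ell\in[L,L^k]$. We take $N$ so large that torus corrections to the finitely many two-point functions used below are negligible.

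### B. The flow at weak coupling

Let $r\ge L$, and let $D$ be a cube with side in $[L,L^k]$ and comparable to $r$. Consider any couplings $J'\ge0$ such that $J-J'$ is nonnegative, supported on $D\times D$, and $O(r^{-d-\alpha})$. In this subsection only, we measure $C$ in units of $r^{(d+\alpha)/2}$, $\kappa$ in units of $r^{d+\alpha}$, and $\Delta$ in units of $r^{-d-\alpha}$.

By Cauchy–Schwarz and (3), $\mathbb E_J\operatorname{tr}C_D^4\lesssim\lambda(D)^{1/2}$. The right side of (6) is bounded. Lemmas 1 and 2 therefore give, under $J'$,

$$\mathbb E\operatorname{tr}C_D^4+\mathbb E\|\kappa_D\|_2^2+\max_{B\subset D}\operatorname{Var}Q_B\lesssim r^{-\theta/2}.\tag{9}$$

Call a weight $w_{uv}$ on $D\times D$ *regular* if it is a sum of boundedly many functions, each bounded and $O(1/r)$-Lipschitz on $D'\times D'$ for some cube $D'\subset D$, and zero elsewhere. With the cubes $D'$ and the bounds fixed,

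$$\mathbb E\sup_w\Big|\sum_{u,v}w_{uv}(C_{uv}^2-\mathbb EC_{uv}^2)\Big|^2\lesssim\iota^2,\qquad\iota=L^{-\theta/(8d+4)}.\tag{10}$$

To see this, cut $D'$ into boxes of side about $\iota r$, and replace $w$ by a constant on each pair of boxes. This costs $O(\iota(Q_D+1))$. The sum of $C_{uv}^2$ over a pair of boxes is a linear combination of at most three variables $Q_B$. There are $O(\iota^{-2d})$ pairs, so (9) gives (10).

We now separate large eigenvalues from small ones. For $s>0$ and a function $h$ supported in $D$ with $0\le h\le1$, put

$$C_h=h^{1/2}Ch^{1/2},\qquad\Pi=s(s+C_h)^{-1},$$

$$f=\operatorname{tr}C_h^2(1-\Pi),\qquad\psi=\operatorname{tr}C_h^2\Pi,\qquad g=-s\,\partial_sf=\operatorname{tr}C_h^2\Pi(1-\Pi)\le f.$$

Thus $f$ is the part of $\operatorname{tr}C_h^2$ carried by eigenvalues larger than about $s$. As functions of $C_h$,

$$\psi''(X,X)=2\operatorname{tr}(X\Pi^2X\Pi),\qquad f''(X,X)=2\operatorname{tr}X^2-\psi''(X,X).$$

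Both Hessians lie between $0$ and $2\operatorname{tr}X^2$, and both gradients have norm at most $2Q_D^{1/2}$.

Let $c_u$ be the $u$th column of $h^{1/2}C$, and set

$$a_u=|c_u|^2,\qquad x_u=c_u^T(1-\Pi)c_u,\qquad z_u=c_u^T(1-\Pi^2)c_u.$$

Then $0\le x_u\le z_u\le a_u$. Since $\sum_uh_uc_uc_u^T=C_h^2$, we have $\sum h_ux_u=f$ and $\sum h_uz_u=f+g$.

**Lemma 4.** *Let $J'$ vary as above, with $\partial_tJ'=\Delta\ge0$ regular. If $\omega$ and its first two derivatives are bounded, then, uniformly in $s$,*

$$\frac d{dt}\mathbb E\,\omega(f)=\mathbb E[\omega'(f)\mathcal D]+O(\iota),\qquad\mathcal D=\sum_{u,v}\Delta_{uv}\big[a_ua_v-(a_u-x_u)(a_v-z_v)\big].$$

*If $\omega$ is also nondecreasing, then $\frac d{dt}\mathbb E\,\omega(\psi)\ge-O(\iota)$.*

*Proof.* We use (8). Its covariance term is $O(\iota)$ by (10). By (7),

$$\sum_{u,v\in D}f'(\Sigma^{uv})^2\lesssim Q_D\big(\|C_D\|^2+\|\kappa_D\|_2\big)^2 ,$$

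and the same holds for $\psi$. So the terms containing $C_{uv}$ or $\omega''$ are $O(\iota)$, by (9), (3) and Cauchy–Schwarz. For $\psi$ the remaining term is nonnegative.

For $f$, dropping $\kappa$ from (7) changes the remaining term by $O(Q_D\|\kappa_D\|_2+\|\kappa_D\|_2^2)$. We are left with $\frac14\sum\Delta_{uv}f''(X,X)$, where $X=c_uc_v^T+c_vc_u^T$. This equals $\mathcal D$ plus sums of products $(c_u^T\Pi^ic_v)(c_u^T\Pi^jc_v)$, which are $O(\operatorname{tr}C_D^4)$. ∎

### C. One renormalization step

Since $d<3\alpha$, we can fix $\alpha'<\alpha''<\alpha$ and $\nu$ with

$$\nu>\frac{d+\alpha}2,\qquad\zeta:=3\alpha'-\nu>\alpha .$$

We will show that the typical eigenvalue grows at least like $s_r=(r/L)^\nu$. Five more constants are chosen in this order: large integers $A$ and $\ell_1$, small numbers $y$ and $\varepsilon$, and a large integer $\ell_2$. They are all independent of $L$.

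Let $D_r$ be the centered cube of side $\ell_2r$, and let $\mathbb E_r$ refer to the couplings $J-U^r1_{D_r\times D_r}$. Let $h_r(x)=\prod_i\cos(\pi x_i/(\ell_1r))$ on the centered cube of side $\ell_1r$, and zero outside. Take $\omega(x)=(1-x)_+^3$ for $x\ge0$, extended to a bounded nonincreasing function on $\mathbb R$ with two bounded derivatives. Define

$$X_r=\frac{f(C_{h_r};s_r)}{y\,r^{d+\alpha}},\qquad p_r=\mathbb E_r\,\omega(X_r).$$

**Lemma 5.** *If $L\le r$ and $\ell_2Ar\le L^k$, then $p_{Ar}\le(1+c_0\varepsilon)p_r+O(\iota)$, where $c_0$ depends only on $\omega$.*

*Proof.* Write $D=D_{Ar}$ and $h=h_{Ar}$.

*Step 1: growth.* Use the couplings $J-U^\rho1_{D\times D}$ for $r\le\rho\le Ar$, with time $\ln\rho$. Then $\Delta=j^\rho1_{D\times D}$. Put $b_u=\sum_v\Delta_{uv}a_v$.

Let $\pi_0\ge0$ be a kernel that is even in each coordinate and supported in $|x|_\infty\le\ell_1Ar/4$. The addition formula for the cosine gives

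$$\pi_0*h\ge h\sum_x\pi_0(x)h(x).$$

Apply this to the truncations of $j^\rho$ and $G_\rho$. By Lemma 3 and Griffiths' inequality,

$$\mathbb Eb_u\ge\big(\alpha-O(\ell_1^{-2})-o(1)\big)h_u.$$

Also, $\mathbb Eb_u$ is bounded below on the support of $h$ by a positive constant depending on $A$ and $\ell_1$, because $j^\rho\gtrsim r^{-d-\alpha}$ there. Take $\ell_1$ large. By (10) there is $h_*=h_*(A,\ell_1)>0$ such that, with probability $1-O(\iota)$,

$$b_u\ge\alpha''\max(h_u,h_*)\quad\text{throughout the support of }h.\tag{11}$$

Each summand of $\mathcal D$ is nonnegative and increasing in $x_u$ and $z_v$. So we get a lower bound by multiplying $x$ and $z$ by $\min(1,h/h_*)$. On the event (11) this gives

$$\mathcal D\ge\alpha''(2f+g)-2h_*^{-2}(\max\Delta)f^2.$$

Let $Y_\rho=y(Ar)^{d+\alpha}(\rho/Ar)^\zeta$. For small $y$, the last bound implies $\mathcal D\ge\alpha'(2f+g)$ whenever $f\le Y_\rho$.

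Now differentiate $\mathbb E\,\omega(f/Y_\rho)$, with $s=s_\rho$. By Lemma 4 the derivative is

$$\mathbb E\big[\omega'(f/Y_\rho)\,(\mathcal D-\nu g-\zeta f)/Y_\rho\big]+O(\iota).$$

The factor $\omega'$ is nonpositive and vanishes unless $f\le Y_\rho$. In that case, on the event (11),

$$\mathcal D-\nu g-\zeta f\ge(\nu-\alpha')(f-g)\ge0.$$

Off that event the integrand is bounded above by a constant. Hence

$$p_{Ar}\le\mathbb E_*\,\omega\big(f(C_h;s_r)/Y_r\big)+O(\iota),$$

where $\mathbb E_*$ refers to $J-U^r1_{D\times D}$.

*Step 2: subdivision.* The region $\{h\ge1/2\}$ contains the disjoint supports of $n\ge c(d)A^d$ translates $h^i$ of $h_r$. Let $X^i$ be the corresponding translates of $X_r$.

The eigenvalues of $C_h$ are those of $C^{1/2}hC^{1/2}$, so they increase with $h$. The function $x^3/(s+x)$ is convex, so discarding off-diagonal blocks decreases $f$. Therefore $f(C_h)\ge\frac18\sum_if(C_{h^i})$. Since $\zeta>\alpha$, for large $A$ this gives $f(C_h)/Y_r\ge\frac2n\sum_iX^i$. By convexity of $\omega$ on $[0,\infty)$,

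$$p_{Ar}\le\frac1n\sum_i\mathbb E_*\,\omega(2X^i)+O(\iota).$$

*Step 3: restoring distant couplings.* Fix $i$. Let $D^i\subset D$ and $\mathbb E^i$ be the translates of $D_r$ and $\mathbb E_r$. Put $\bar Q=\sum_{u,v}h^i_uh^i_vG_r(u,v)$. Under both $\mathbb E_*$ and $\mathbb E^i$, the mean of $\operatorname{tr}C_{h^i}^2$ lies in

$$[\bar Q,\ \bar Q+\varepsilon y\,r^{d+\alpha}].$$

The lower bound is Griffiths' inequality. For the upper bound, apply (5) with $J-U^r$ as the smaller coupling. In every extra term, either the $G_r$ step or the $U^r$ step has length at least $\ell_2r/8$. By Lemma 3 these terms sum to at most $c(\ell_1)\ell_2^{-\alpha}r^{d+\alpha}$, which suffices for large $\ell_2$.

By (10), $f+\psi=\operatorname{tr}C_{h^i}^2$ is concentrated under both measures. The function $\Omega(\psi)=\omega\big(2(\bar Q-\psi)/(yr^{d+\alpha})\big)$ is nondecreasing. Applying Lemma 4 along the linear interpolation between the two couplings, we get, up to errors $O(\iota)$,

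$$\mathbb E_*\,\omega(2X^i)\le\mathbb E_*\,\Omega(\psi)\le\mathbb E^i\,\Omega(\psi)\le\mathbb E^i\,\omega(2X^i-2\varepsilon).$$

Finally, $\omega(2x-2\varepsilon)\le(1+c_0\varepsilon)\omega(x)$ for $x\ge0$ and small $\varepsilon$. For $x\ge2\varepsilon$ this is monotonicity, and otherwise both values of $\omega$ are $1+O(\varepsilon)$. ∎

### D. Proof of Theorem 1

At $r=L$ we have $s=1$, so $\psi\le\operatorname{tr}C_{h_L}=O(L^d)$. On the other hand, $f+\psi$ is concentrated around a mean $\gtrsim L^{d+\alpha}$. For small $y$ this gives $p_L=O(\iota)$.

Fix $k_0$ with $\nu(1-1/k_0)\ge(d+\alpha)/2$, and let $k=k_0+1$. Iterate Lemma 5 until $r$ first exceeds $L^{k_0}$. This takes $O(\ln L)$ steps, so for small $\varepsilon$ the final $p_r$ tends to $0$ as $L\to\infty$.

At this scale, however, $s_r\ge r^{(d+\alpha)/2}$. Since $f\le\operatorname{tr}C_{h_r}^3/s_r$, Eq. (9) gives $\mathbb E_rX_r\to0$. Hence $p_r\to1$, a contradiction. ∎

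## IV. Dyson's hierarchical model

### A. Setup

Let $(n,t)$ denote the level-$n$ system with its top coupling $t_n$ replaced by $t\in[0,t_n]$. The system $(n,0)$ consists of $b$ independent copies of level $n-1$. Define the susceptibility, the total coupling still to be added, and the natural eigenvalue scale by

$$\chi=\frac{\mathbb EQ}{mb^n},\qquad u=mb^n(t_n-t)+\beta\sum_{j>n}b^{-ja},\qquad\Lambda_n=b^{n(1+a)/2}.$$

**Lemma 6.** *For $0<a<1$ we have $0<\beta_c<\infty$. At $\beta_c$, $\chi u\ge1$ for all $(n,t)$, and a level-$n$ block $B$ has $\mathbb EQ_B\asymp\Lambda_n^2$ in every system of level at least $n$. If $b\to\infty$ with $a$ in a compact subset of $(0,1/2)$, then $\chi u\to1$ uniformly in $(n,t)$.*

Let $\tau(n,t)=\mathbb E\operatorname{tr}C^3/\Lambda_n^3$ and $\tau_n=\tau(n,t_n)\asymp\lambda_n$. By Lemma 2 and (6),

$$\tau_{n-1}\lesssim\tau(n,t)\lesssim\tau_n.\tag{12}$$

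**Proposition 7.** *Let $1/3<a<1$. If $\delta=\tau_{n-1}$ is small enough, then $\tau_N\ge\delta$ for some $N$ with $0\le N-n\lesssim\ln(1/\delta)$.*

This implies Theorem 2. By (12), the sequence drops by at most a fixed factor in one step. So there is $\delta_1\in(0,\tau_0]$ such that every term above $\delta_1$ is followed by another within a bounded number of steps, and hence $\inf\tau_n>0$. For $a<1/2$, Eq. (4) bounds the fourth cumulant of $\Phi^{12}$ by $2\chi^2/(mb^n)\to0$, so $\Phi^{12}$ is asymptotically Gaussian [8]. The nonzero third moment (1) passes to the limit by (3).

We now prove the proposition. By (12) we may assume $\tau(n,t)\asymp\delta$ for all $t$, since otherwise $N=n$ works. Fix a small $\theta\le1/6$, and put

$$p_t=\mathbb P_{(n,t)}\big(\|C\|\ge\delta^\theta\Lambda_n\big)\lesssim\delta^{1-3\theta}\le\delta^{1/2}.$$

There are two cases.

### B. Mean-field growth

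Suppose $p_t\le\delta^{1+2\theta}$ for all $t$. Apply (8) to $T=\operatorname{tr}C^3$ with $\Delta\equiv1$. Insert (7), and drop the nonnegative terms that are proportional to $\operatorname{tr}C^5$ or quadratic in $\kappa$. This gives

$$\frac{d\,\mathbb ET}{dt}\ge3\,\mathbb EQ\,\mathbb ET+\frac72\operatorname{Cov}(T,Q)+\frac{15}2\,\mathbb E\,\kappa(C^2,C).$$

We have $T^2\le Q\operatorname{tr}C^4$ and $|\kappa(C^2,C)|\le\|\kappa\|_2(Q\operatorname{tr}C^4)^{1/2}$. Use units in which $\Lambda_n=1$, so that $t_n\asymp1$. By Lemma 1, the last two terms are $O(W)$, where $W=\mathbb E[(1+Q)\operatorname{tr}C^4]$.

Split $W$ according to whether $\|C\|<\delta^\theta$. Hölder's inequality and (3) give

$$W\lesssim\delta^\theta\,\delta^{1-\theta/2}+p_t^{1-\theta}\lesssim\delta^{1+\theta/2}.$$

The bound $\chi u\ge1$ gives $\int_0^{t_n}\mathbb EQ\,dt\ge a\ln b$. Also $\tau(n,0)=b^{1-3(1+a)/2}\delta$. Therefore, for small $\delta$,

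$$\ln\frac{\tau_n}\delta\ge\frac{3a-1}2\ln b-O(\delta^{\theta/2})>0.$$

### C. Rare large eigenvalues

Suppose instead that $p:=p_t>\delta^{1+2\theta}$ for some $t$. Consider the level-$N$ system, which contains $\ell=b^{N-n}$ blocks $B_i$ of level $n$. From the Gaussian couplings inside $B_i$, split off the part belonging to the system $(n,t)$. Let $E_i$ be the event that the correlation matrix of this part has norm at least $\delta^\theta\Lambda_n$.

Fix $B=B_i$. Let $J'$ consist of the $(n,t)$ couplings in $B$ and all couplings within the complement of $B$. Under $\mathbb E'=\mathbb E_{J'}$ these two regions are independent. For $x\in B$ and $u\notin B$, the removed coupling $\Delta_{xu}=\Delta_u$ does not depend on $x$.

*Cost of detaching a block.* Let $R_j$ be the magnetization of the level-$j$ block containing $B$. The removed energy $H=\sum_e\Delta_eS_e$ obeys

$$|H|\lesssim1+\sum_{j\ge n}t_j|R_B|\,(|R_j|+|R_B|).$$

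By (3) and Lemma 6, its $L^q$ norm is $O(q)$ in every ferromagnet with couplings at most $J$. So $H$ has a uniformly exponential tail, and (6) gives $\mathcal Z(J)/\mathcal Z(J')\lesssim1$.

The same tail bound applies when we detach a second block $B_j$ from $J'$. Reattaching it tilts the law by $e^H$ divided by a constant that is at least $1$. Thus, for every $x>0$, $\mathbb P'(E_j)\lesssim e^{-cx}+e^xp$. Optimizing over $x$ gives $\mathbb P'(E_j)\lesssim p^{c_1}$, with $c_1>0$ independent of $\theta$.

Choose $\ell$ within a factor $b$ of $\delta^{-c_1/4}$. Then $n_i=\sum_{j\ne i}1_{E_j}$ has $\mathbb E'n_i\le1$ for small $\delta$.

*Amplifying an eigenvector.* Condition on $K'$. Let $v$ be a top unit eigenvector of the correlation matrix in $B$, with eigenvalue $s$, and let $C'$ be the correlation matrix of the complement. Define

$$\xi_u=\sum_{x\in B}v_xK''_{xu},\qquad w=C'\xi,\qquad X=\sum_{u\notin B}\Delta_u(C'^2)_{uu}.$$

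Also put $\mathsf L=Z(K)/Z(K')$ and $\mathsf N=\mathsf L\,C(K)$, and let $E_\gamma$ average over $K''$.

The vector $w$ is centered Gaussian with $E_\gamma|w|^2=X$, so $E_\gamma|w|^6\le15X^3$. We have $E_\gamma\mathsf L=1$ and $E_\gamma\,v^T\mathsf Nv=s$. Gaussian integration by parts gives $E_\gamma\,v^T\mathsf Nw=sX$. Since $\mathsf N$ is positive semidefinite, Hölder's inequality yields

$$sX\le s^{1/2}\,\big(E_\gamma\|\mathsf N\|^{3/2}\big)^{1/3}\,(15X^3)^{1/6}.$$

Hence

$$E_\gamma\big[\mathsf L^2\|C\|^3\big]=E_\gamma\big[\|\mathsf N\|^3/\mathsf L\big]\ge\big(E_\gamma\|\mathsf N\|^{3/2}\big)^2\ge(sX)^3/15.$$

Now average over $K'$, using the independence of the two regions and then Hölder's inequality:

$$\mathbb E\frac{1_{E_i}\|C\|^3}{1+n_i}\gtrsim p\,(\delta^\theta\Lambda_n)^3\,\mathbb E'\frac{X^3}{1+n_i}\gtrsim p\,(\delta^\theta\Lambda_n)^3(\mathbb E'X)^3.\tag{13}$$

*Size of the amplification.* Sum (5) over a first point outside $B$ and a second point in $B$. This gives

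$$\mathbb E[R_B(R_V-R_B)]\le\mathbb E'X\cdot\mathbb ER_B^2 .$$

By symmetry, $\mathbb ER_BR_V=\mathbb EQ_V/\ell\asymp\Lambda_n^2\ell^a$. So $\mathbb E'X\gtrsim\ell^a$ for large $\ell$.

The weights $1_{E_i}/(1+n_i)$ add up to at most $1$. Summing (13) over $i$ therefore gives

$$\tau_N\gtrsim\delta^{1+5\theta}\,\ell^{(3a-1)/2}.$$

Choose $\theta$ with $5\theta<c_1(3a-1)/8$. Then $\tau_N\ge\delta$ for small $\delta$. This proves Proposition 7 and Theorem 2. ∎

## V. The epsilon expansion at large branching number

### A. Schwinger–Dyson equations

We use the cavity method [10]. Near a critical point, the hard part of that method is usually to bound overlap moments; see Ref. [11] for the Sherrington–Kirkpatrick model. Here (3) supplies these bounds. In this section $\mathbb E$ includes the Gibbs average, $a$ stays in a compact subset of $(0,1/2)$, and all errors are uniform in $n\ge1$.

**Lemma 8.** *There is $g_n=\mu\lambda_{n-1}(1+o(1))$ such that, for each polynomial $O$ in the level-$n$ overlaps of $p\ge2$ replicas,*

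$$\mathbb E[\Phi^{12}O]=\mathbb E\frac{\partial O}{\partial\Phi^{12}}+g_n\,\mathbb E\Big[O\Big(\sum_{j=3}^p\Phi^{1j}\Phi^{j2}-(p-2)\Phi^{1,p+1}\Phi^{p+1,2}\Big)\Big]+o(1).\tag{14}$$

*Proof.* Let $B$ be one of the $b$ sub-blocks, and let $\bar Q_n$ be the value of $\mathbb EQ$ for the level-$n$ system. By Lemma 6,

$$\rho:=(\bar Q_{n-1}/\bar Q_n)^{1/2}\sim b^{-(1+a)/2},\qquad\eta:=t_n(\bar Q_{n-1}\bar Q_n)^{1/2}\sim b^{-(1-a)/2}.$$

Write $r^{ij}=R_B^{ij}/\bar Q_{n-1}^{1/2}$ and $\Phi=\Psi+\rho r$. Multiply all top-level couplings that touch $B$ by $s\in[0,1]$. Gaussian integration by parts gives, for a function $F$ of $p$ replicas,

$$\frac{d\,\mathbb E_sF}{ds}=\mathbb E_s\Big[F\Big(\sum_{i<j\le p}H^{ij}+(\mathsf n-p)\sum_{i\le p}H^{i,p+1}+\binom{\mathsf n-p}2H^{p+1,p+2}\Big)\Big]-\mathbb E_sF\;\mathbb E_sH^{12}.$$

Here $\mathsf n=2$ and $H^{ij}=\eta\,r^{ij}\Psi^{ij}+\frac12\eta\rho\,(r^{ij})^2$. By (3), the $k$th derivative of a polynomial expectation is $O(\eta^k)$.

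At $s=0$ the arrays $r$ and $\Psi$ are independent. By the flip symmetry of each replica, the $r^{ij}$ are centered and orthonormal. A product of three of them has mean $\lambda_{n-1}$ if its indices form a triangle, and mean zero otherwise. Let $P$ denote the polynomial in parentheses in (14). Taylor expansion gives

$$\mathbb E_1[r^{12}O(\Phi)]=\rho\,\mathbb E_0\partial_{12}O+\eta\,\mathbb E_0[\Psi^{12}O]+\eta^2\lambda_{n-1}\mathbb E_0[PO]+O(\eta^3+\eta\rho),$$

with the polynomials on the right evaluated at $\Psi$. To identify the third term, note that its coefficients are polynomials in $\mathsf n$. For large integer $\mathsf n$ it is the sum over triangles $\{1,2,j\}$ with $3\le j\le\mathsf n$.

In the same way, $\mathbb E_1F(\Phi)=\mathbb E_0F(\Psi)+O(\eta^2+\rho)$ for every polynomial $F$. By symmetry among the sub-blocks, $\mathbb E[\Phi^{12}O]=b\rho\,\mathbb E[r^{12}O]$. Combining these facts and dividing by $b\rho^2$,

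$$\frac{1-b\rho\eta}{b\rho^2}\,\mathbb E[\Phi^{12}O]=\mathbb E\,\partial_{12}O+\frac{\eta^2}\rho\lambda_{n-1}\mathbb E[PO]+O\big(b^{2a-1}+b^{(a-1)/2}\big).$$

We have $\eta^2/\rho\sim\mu$. Taking $O=\Phi^{12}$ and $p=2$, so that $P=0$, shows that the prefactor on the left tends to $1$. ∎

### B. Proof of Theorem 3

Use units in which $\mathbb EQ=1$. Taking $O=\Phi^{23}\Phi^{31}$ in (14) gives

$$\lambda_n=g_n\big(\mathbb Eq^2-\mathbb E\operatorname{tr}C^4\big)+o(1).\tag{15}$$

*Part (i).* Here $\mu\to0$, so $g_n\to0$ by (2), and (15) gives the claim.

*Part (ii).* Here $\mu\to\infty$. If $\lambda_{n-1}\ge c$, then the bracket in (15) tends to zero. Since $\mathbb Eq^2\ge1$ and $\mathbb E\operatorname{tr}C^4\lesssim\lambda_n^{1/2}$, this forces $\lambda_n\ge c$, provided $c$ is small. As $\lambda_0=m^{-1/2}$, induction shows that the bracket tends to zero uniformly in $n$.

The bracket equals $\mathbb E(q-Q)^2+\mathbb E(Q^2-\operatorname{tr}C^4)$, and $Q^2-\operatorname{tr}C^4\ge(Q-\|C\|^2)^2$. So $q-Q$ and $Q-\|C\|^2$ tend to zero in probability.

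Let $v$ be a top unit eigenvector. The nonnegative variable $q-\|C\|(v\cdot\sigma)^2$ has Gibbs mean $Q-\|C\|^2$, so $(v\cdot\sigma)^2-\|C\|\to0$ in probability. The difference $\Phi^{12}-(v\cdot\sigma^1)(v\cdot\sigma^2)$ has Gibbs mean square $Q-\|C\|^2$. Hence $\operatorname{tr}C^3-|\Phi^{12}|^3\to0$ in probability, and in mean by (3). By (14) with $p=2$, $\Phi^{12}$ is asymptotically standard Gaussian, and its third absolute moment tends to $2\sqrt{2/\pi}$.

*Part (iii).* Each use of (14) either lowers the degree of a monomial or produces a factor $g=g_n$. Iterating, and bounding remainders by (3), we can expand any moment to any fixed order in $g$. The coefficients are the Feynman diagrams of

$$\tfrac12\sum_{i<j}(\Phi^{ij})^2-g\sum_{i<j<k}\Phi^{ij}\Phi^{jk}\Phi^{ki},$$

computed with $\mathsf n$ replicas and evaluated at $\mathsf n=2$, because those diagrams obey the same recursion.

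The full propagator is $1$, by (14) with $p=2$. The one-loop vertex has weight $\mathsf n-2$, so it vanishes, as does every diagram that contains it. At order $g^5$ only the nonplanar diagram remains, with symmetry factor $1/2$.

A labelling of this diagram is a double cover of the edges of $K_{3,3}$ by cycles, one for each replica index. Two covers have lengths $(6,6,6)$. Six have lengths $(4,4,4,6)$ and one free index. The weight is therefore $\frac12[2+6(\mathsf n-3)]=3\mathsf n-8=-2$, in agreement with the group factor in Ref. [1]. Thus

$$\lambda_n=\mu\lambda_{n-1}-2\mu^5\lambda_{n-1}^5+O(\lambda_{n-1}^6)+o(1).$$

Up to the $o(1)$ term, the recursion lies between the two maps $x\mapsto\mu x-2\mu^5x^5\pm c_2x^6$. For small $x_0$ and $\mu>1$ close to $1$, both are increasing maps of $[0,x_0]$ into $[0,x_0)$. Each has a unique positive fixed point, which attracts $(0,x_0]$ and equals $((\mu-1)/2)^{1/4}+O((\mu-1)^{1/2})$. For $m\ge x_0^{-2}$ we have $\lambda_0\in(0,x_0]$, and comparison with the two maps proves the claim. ∎

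## VI. Outlook

Several parts of the predicted picture are not proved here.

*All scales on $\mathbb Z^d$.* Theorem 1 concerns a sequence of scales and allows subpolynomial decay of the vertex. It therefore does not exclude a Gaussian limit that is approached very slowly. The proof of Theorem 2 detaches a block at bounded cost, which the short bonds of $\mathbb Z^d$ prevent.

*Above the upper critical dimension.* We show that the vertex vanishes for $d>3\alpha$ only in the hierarchical model with $b\to\infty$. A general proof would follow from a tree-graph bound on $\mathbb E\operatorname{tr}C^3$.

*Short-range models and other protocols.* Lemmas 1 and 2 hold for every ferromagnet, including the nearest-neighbor model in five dimensions. Our growth arguments, however, need long bonds. We also assume the enlarged symmetry microscopically, and say nothing about its emergence for generic protocols.

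## Appendix: Estimates for the unmeasured model

### 1. The inequality (5)

This is a standard random-current argument [3]. Regard $J-J'$ as a set of new parallel edges. Take a sourceless current on the old edges, and a current with sources $x,y$ on all edges. By the switching lemma, $G_J-G_{J'}$ is the normalized weight of the pairs whose sum does not connect $x$ to $y$ through old edges.

In such a pair, some new edge $uv$ with odd current leaves the old-edge cluster of $x$, with $u$ in that cluster. Lowering this current by one extracts a factor at most $(J-J')_{uv}$. Switching the sources $x,u$ to the first current then gives $G_{J'}(x,u)G_J(v,y)$.

### 2. Proof of Lemma 3

First replace $\beta_c$ by $\beta\in[\beta_c/2,\beta_c)$. The susceptibility $\chi_\infty$ is then finite, and it diverges as $\beta\uparrow\beta_c$ [12]. Put $u_\rho=\sum_xU^\rho_x$. For large $\rho$, direct summation gives

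$$u_\rho\asymp\rho^{-\alpha},\qquad|j^\rho|\sim\alpha u_\rho,\qquad\max j^\rho\lesssim\rho^{-d-\alpha},\qquad\sum|x|^2j^\rho_x\lesssim\rho^{2-\alpha}.$$

Let a dot denote $\rho\,\partial_\rho$. By (4),

$$\dot G_\rho\le G_\rho*j^\rho*G_\rho,\qquad\dot\chi_\rho=|j^\rho|\chi_\rho^2(1-\vartheta_\rho),\qquad0\le\vartheta_\rho\lesssim\min(1,\chi_\rho^2\rho^{-d}).$$

Hence

$$\frac1{\chi_\rho}=\frac1{\chi_\infty}+\int_\rho^\infty|j^{\rho'}|(1-\vartheta_{\rho'})\frac{d\rho'}{\rho'}.$$

We have $\chi_\rho u_\rho\to0$ as $\rho\to\infty$. If $\chi u\le2$ on $[\rho,\infty)$, then $\vartheta\lesssim\rho^{2\alpha-d}$ there, and so $\chi_\rho u_\rho\le3/2$ once $\rho$ exceeds a constant. By continuity, $\chi_\rho u_\rho\le2$ for all such $\rho$. Letting $\beta\uparrow\beta_c$ gives $1\le\chi_\rho u_\rho\le2$.

For the second moment, let $\mathcal S=\chi_\rho^{-2}\sum_x(1-\cos k\cdot x)G_\rho(x)$, which vanishes at $\rho=0$. The same inequalities give

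$$\dot{\mathcal S}\le\sum_x(1-\cos k\cdot x)j^\rho_x+2\vartheta_\rho\chi_\rho|j^\rho|\,\mathcal S.$$

The coefficient of $\mathcal S$ is integrable against $d\rho/\rho$, because $d>2\alpha$. Since $\alpha<2$, Gronwall's inequality gives $\mathcal S\lesssim|k|^2\rho^{2-\alpha}$. Letting $k\to0$ gives $\sum|x|^2G_\rho\lesssim\rho^2\chi_\rho$.

Integrating $\dot G_\rho\le\chi_\rho^2\max j^\rho$ gives $G\le G_\rho+O(\rho^{\alpha-d})$. Taking $\rho\asymp\ell$ proves the bound on cubes. In particular, the free critical state has no long-range order. For summable, translation-invariant, irreducible ferromagnetic couplings this implies that the critical Gibbs state is unique [13]. Uniqueness survives a change of finitely many couplings, and every limit of torus measures is a Gibbs state. ∎

### 3. Proof of Lemma 6

We have $\partial_t\mathbb EQ=\frac12\operatorname{Var}R^2$. By (4),

$$\partial_t(1/\chi)=-mb^n(1-\vartheta),\qquad0\le\vartheta\le\chi^2/(mb^n).$$

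So $1/\chi-u$ is nondecreasing along the whole flow. The susceptibility is bounded exactly when this quantity is positive at some level. That condition is open in $\beta$ and holds for small $\beta$. Hence $\beta_c>0$, and $\chi u\ge1$ at $\beta_c$ once we know that $\beta_c$ is finite.

For the upper bound we argue as Dyson does [5]. Let $x_n=t_n\bar Q_n$, and fix $\ell=b^k$ with $\ell^{1-a}\ge9$. Among the levels $n+1,\dots,n+k$, keep only the last. Let $\mathbb E_0$ refer to $\ell$ independent level-$n$ blocks. Use convexity of the free energy, and then restrict to block magnetizations of equal sign:

$$x_{n+k}\ge2\ln\mathbb E_0e^{t_{n+k}R^2/2}\ge\tfrac13\ell^{1-a}x_n-2\ell\ln2 .$$

Here we used $(\mathbb E|R|)^2\ge\frac13\mathbb ER^2$, which follows from (3). So $x_n>2\ell$ forces $x_{n+k}\ge2x_n$ and an unbounded susceptibility. This condition is also open, and it holds for large $\beta$. Hence $\beta_c<\infty$, and $x_n\le2\ell$ at $\beta_c$. Together with $\chi u\ge1$ this gives $\bar Q_n\asymp\Lambda_n^2$.

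By (4), adding a level $j>n$ increases $\mathbb EQ_B$ by at most $t_j(b^{n-j}\bar Q_j)^2$. The sum over $j$ is $O(\Lambda_n^2)$.

Finally let $a<1/2$ and $\beta\in[\beta_c/2,\beta_c)$. At level $0$ we have $\chi=1$, so $u\ge1/2$ there. Thus $\vartheta\le16b^{2a-1}$ wherever $\chi u\le2$. The continuity argument used for Lemma 3 gives $\chi u\le1+O(b^{2a-1})$, and this bound passes to $\beta_c$. ∎
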